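# On Abnormal Extremals and Smoothness of Topological Equivalences of Control Systems

Claude

*Autonomous unpublished manuscript*

**Key words:** abnormal extremals, rigidity, Strong Legendre Condition, topological equivalence, feedback equivalence

**AMS Subject Classifications:** 49K15, 93B17, 93B27

## 1 Introduction

This paper shows that abnormal extremals can force a continuous transformation between two smooth control systems to be smooth.

Call two systems of the form $\dot q=f(q,u)$ *topologically equivalent* if a homeomorphism $(q,u)\mapsto(\phi(q),\chi(q,u))$ matches their trajectories with continuous controls, up to arbitrary increasing changes of time. If no change of time is needed, we speak of a *conjugacy*. In general such a transformation need not be smooth. The system

$$\dot x=1,\quad \dot y=u,\quad \dot z=0 \tag{1.1}$$

is conjugated to itself by every homeomorphism of the $z$-axis. Controllability is no remedy: the equation $y^{(n)}=u$ is conjugated to itself by the prolongation of any $C^n$ diffeomorphism of the $y$-axis. Yet if the last equation of (1.1) is replaced by $\dot z=u^2$, every topological self-equivalence turns out to be analytic.

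The reason lies in the abnormal extremals. Agrachev and Sarychev [3] proved that short corank 1 arcs of an abnormal extremal satisfying the Strong Legendre Condition are *rigid*, that is, isolated among trajectories with the same ends and free final time. (For distributions see also [6].) Abnormality is defined through derivatives, but isolatedness is topological. We therefore ask how much of the smooth structure the rigid extremals determine.

Let $M_a$ be the open set of states through which there passes an abnormal extremal such that, at that point, the Strong Legendre Condition holds, the vectors $f,\partial f/\partial u_i$ are independent, and all nearby extremal arcs have corank 1. Let $\tilde M_a$ be the same set for the second system. Our main result, Theorem 5.1, says that for any topological equivalence of $C^\infty$ systems, *the set $M_a\cap\phi^{-1}(\tilde M_a)$ is dense in $M_a$, and $\phi$ is a $C^\infty$ diffeomorphism on it*. For a conjugacy this set is all of $M_a$. For a general equivalence it can be smaller.

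It follows that topological and smooth equivalence coincide for the systems describing variational problems of any order under the Strong Legendre Condition. There is also a consequence for single-input affine systems with nonvanishing control fields in dimension at least 3. If one of the two drifts is generic, every conjugacy is smooth on an open dense set.

Extremals are known to supply invariants of *smooth* equivalence [5, 8, 10]. Topological conjugacy was studied by Baratchart and Pomet [4], who proved that at generic points a system locally conjugate to a controllable linear one is also smoothly linearizable. As the example above shows, the given conjugacy need not be smooth there. The closest precedent for our result is Hawking's theorem that a homeomorphism of space-times preserving null geodesics is smooth [9, 11]. Another is the smoothness of isometries of equiregular sub-Riemannian manifolds [7]. These theorems concern two structures of the same special kind. They do not presuppose a continuous correspondence of controls, so ours does not contain them. On the other hand, our velocity cones may be nonconvex and of any codimension, and no nondegeneracy is assumed for the images of the extremals.

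In Section 3 we show that $\phi$ is smooth once these images have nondegenerate multipliers depending continuously on the extremal. This part adapts Hawking's argument. Section 4 provides the means to find such multipliers, and Section 5 contains the theorem, its corollaries and examples. The use of touching functions and of a constant rank argument is borrowed from work on the sub-Riemannian distance [1, 12], and the word "ample" from [2].

## 2 Preliminaries

Smooth means $C^\infty$. Let $M$ and $U$ be manifolds of dimensions $n$ and $r\ge1$. We consider a system

$$\dot q=f(q,u), \tag{2.1}$$

where $f$ is smooth on an open set $\mathcal O\subset M\times U$ which projects onto $M$. A *process* is a continuous curve $(q(t),u(t))$ in $\mathcal O$, defined on a nondegenerate compact interval and satisfying (2.1). Objects related to a second system carry a tilde. Its states and controls are denoted by $z$ and $w$.

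**Definition 2.1** *A topological equivalence is a homeomorphism $\Phi:\mathcal O\to\tilde{\mathcal O}$ of the form $\Phi(q,u)=(\phi(q),\chi(q,u))$, with $\phi:M\to\tilde M$ a homeomorphism, such that $\Phi$ and $\Phi^{-1}$ take every process to a process after an increasing homeomorphic change of time. It is a conjugacy if no change of time is needed. It is a smooth equivalence if $\Phi$ is a diffeomorphism and $\phi'f=\rho\,\tilde f\circ\Phi$ for a smooth function $\rho>0$.* □

We write $\eta=\phi^{-1}$. By invariance of domain, equivalent systems have the same $n$ and $r$.

For $\lambda=(q,\psi)\in T^*M$ put $\pi\lambda=q$ and $H(\lambda,u)=\langle\psi,f(q,u)\rangle$. A covector at the final point of a process is a *multiplier* if the solution of

$$\dot\psi=-\partial H/\partial q \tag{2.2}$$

ending at this covector satisfies $H_u\equiv0$, and $H=0$ at the final time. If the control is $C^1$, then $H\equiv0$ as well. The multipliers form the annihilator of the image of the first variation with free final time [3, Section 4]. The dimension of this space is the *corank*; no cost functional is involved. A process together with the solution of (2.2) given by a nonzero multiplier is an *abnormal extremal*.

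**Definition 2.2** *A pair $(\lambda,u)$ is a Legendre point if $H=0$, $H_u=0$, $H_{uu}$ is positive definite, and*

$$f,\ \partial f/\partial u_1,\ \dots,\ \partial f/\partial u_r\quad\text{are linearly independent.} \tag{2.3}$$

*It is ample if all abnormal extremals contained in some neighborhood of it have corank 1. The open set of states $\pi\lambda$ of ample points is denoted by $M_a$.* □

Existence of a Legendre point implies $n\ge r+2$. Smooth equivalences preserve Legendre points and ample points. In particular, so does multiplication of $f$ by a positive smooth function.

Near a Legendre point $(\hat\lambda,\hat u)$ the equation $H_u=0$ has a unique solution $u_*(\lambda)$ in a small neighborhood $V$ of $\hat u$. It is smooth on a conic neighborhood of $\hat\lambda$. The function $h(\lambda)=H(\lambda,u_*(\lambda))$ is homogeneous of degree 1 in $\psi$, and

$$H(\lambda,u)>h(\lambda)\quad\text{for } u\in V,\ u\ne u_*(\lambda). \tag{2.4}$$

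Since $h_\psi=f\ne0$, the set $\Sigma=\{h=0\}$ and its fibers $\Sigma_q$ are smooth hypersurfaces in $T^*M$ and $T_q^*M$ respectively. We always take the neighborhood so small that $\Sigma$ consists of Legendre points, and of ample ones if $(\hat\lambda,\hat u)$ is ample.

The nearby abnormal extremals are the trajectories of the Hamiltonian field $\vec h$ on $\Sigma$. We write

$$\lambda(t)=e^{t\vec h}\lambda,\qquad q_\lambda(t)=\pi\lambda(t),\qquad \gamma_\lambda(t)=(q_\lambda(t),u_*(\lambda(t))).$$

The process $\gamma_\lambda$ depends only on the ray of $\lambda$.

**Lemma 2.1** *The map $u_*:\Sigma_q\to U$ is a submersion. Every proper linear subspace of $T_q^*M$ meets $\Sigma_q$ in a nowhere dense set.* □

**Proof:** The tangent space to $\Sigma_q$ is the annihilator of $f$. The differential $\delta\psi\mapsto-H_{uu}^{-1}\langle\delta\psi,f_u\rangle$ is surjective on it by (2.3). If an open piece of $\Sigma_q$ lay in a hyperplane, the direction of $f(q,u)$ would be constant on an open set of controls, contrary to (2.3). □

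In local coordinates define matrices along the extremals by $\xi_0=f_u$ and $\xi_{k+1}=\dot\xi_k-f_q\xi_k$. They are smooth functions on $\Sigma$.

**Lemma 2.2** *If at a Legendre point the vector $f$ and the columns of $\xi_0,\xi_1,\dots$ span a space of dimension $n-1$, then the point is ample. For an analytic system this holds at every Legendre point of a corank 1 abnormal extremal along which $H_{uu}>0$.* □

**Proof:** Solutions of (2.2) satisfy $\frac d{dt}\langle\psi,\xi_k\rangle=\langle\psi,\xi_{k+1}\rangle$. Hence multipliers annihilate all these vectors. The rank condition is open, which gives the first claim.

In the second case the extremal is analytic in $t$. A solution of (2.2) annihilating $f$ and all $\xi_k$ at one instant therefore satisfies $H_u\equiv0$ and $H\equiv0$. Such solutions form a line. □

Our arguments are local. If $f(\hat q,\hat u)\ne0$, then $\tilde f(\Phi(\hat q,\hat u))\neq0$, because constant processes correspond to constant processes. We restrict $\Phi$ to a neighborhood of this point, choose coordinates in which the first components $f^1,\tilde f^1$ are positive, and divide the systems by these components. We then call the systems *normalized*. The first coordinate now serves as time in each system, and $\Phi$ remains a topological equivalence.

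Put $X_w=\tilde f(\cdot,w)$. Integrating $f$ along the preimage of a process with constant control $w$, we obtain for normalized systems

$$\eta(e^{tX_w}z)-\eta(z)=\big(\eta^1(e^{tX_w}z)-\eta^1(z)\big)\big(f(\Phi^{-1}(z,w))+o(1)\big),\quad t\to+0. \tag{2.5}$$

The first factor on the right is positive, and the $o(1)$ is locally uniform in $z$. Where $\eta$ is $C^1$, this gives

$$\eta'(z)\tilde f(z,w)=c(z,w)\,f(\Phi^{-1}(z,w)),\qquad c\ge0. \tag{2.6}$$

**Lemma 2.3** *Suppose $\phi$ is a diffeomorphism near $q$, and the two systems satisfy (2.3) at $(q,u)$ and $\Phi(q,u)$ respectively. Then $\Phi$ is a smooth equivalence near $(q,u)$. It is analytic there if $\phi$ and the systems are.* □

**Proof:** Here $c$ is smooth and positive, so $f\circ\Phi^{-1}$ is smooth by (2.6). The map $(q,u)\mapsto(q,f(q,u))$ is an immersion and $\Phi^{-1}$ is continuous. Hence $\Phi^{-1}$ is smooth. The same applies to $\Phi$, and in the analytic category. □

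We shall also use the weak derivative $Zg$ of a continuous function $g$ along a smooth vector field $Z$. It is the limit of $(g\circ e^{tZ}-g)/t$ in the sense of generalized functions. The following facts are obtained by straightening $\partial/\partial t+Z$ and mollifying.

- If $Zg$ is a nonnegative measure, then $g$ is nondecreasing along $Z$.
- If $Zg$ is continuous, it is the classical derivative along $Z$.
- If $g$ is vector-valued, $Zg$ is a measure and $S$ is smooth, then $Z(S\circ g)=\langle dS\circ g,Zg\rangle$.

## 3 Fronts of Abnormal Extremals: A Criterion of Smoothness

In this section $(\hat\lambda,\hat u)$ is an ample point, $\hat q=\pi\hat\lambda$, and the systems are normalized. We need a form of the local rigidity of [3, Corollary 5.5] which is uniform with respect to the extremal. Classical fields of extremals provide it.

**Proposition 3.1 (Uniform Rigidity)** *There exist an arbitrarily small neighborhood $O\times V$ of $(\hat q,\hat u)$, a conic neighborhood $\Omega$ of $\hat\lambda$ in $\Sigma$ and $a>0$ such that $\gamma_\lambda([-a,a])\subset O\times V$ for $\lambda\in\Omega$, and the following hold.*

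*(i) Every $\lambda\in\Omega$ equals $dS(\pi\lambda)$ for some eikonal, that is, a smooth function $S$ on $O$ with $dS(O)\subset\Sigma$.*

*(ii) An eikonal $S$ is nondecreasing along every process in $O\times V$, with positive derivative wherever $u\ne u_*(dS(q))$. If $\lambda=dS(q)\in\Omega$, then $S$ is constant along $\gamma_\lambda$.*

*(iii) Let $P$ be the $(2n-2)$-dimensional manifold of rays in $\Omega$. Then the map*

$$e:P\times(-a,0)\to M\times M,\qquad e(\lambda,t)=(q_\lambda(t),\pi\lambda),$$

*is injective.* □

**Proof:** Solve $h(dS)=0$ by characteristics, with linear initial data on the hyperplane $q^1=\hat q^1$. The solution depends smoothly on the $n-1$ coefficients of the data. As the point and the coefficients vary, $dS$ parametrizes a neighborhood of $\hat\lambda$ in $\Sigma$. This and homogeneity give (i).

Statement (ii) follows from (2.4) and from the tangency of $\vec h$ to the graph of $dS$.

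By (ii), a process in $O\times V$ with the same ends as $\gamma_\lambda|_{[t,0]}$ is an integral curve of the smooth field $f(q,u_*(dS(q)))$, where $dS(\pi\lambda)=\lambda$. Its duration is $|t|$, since $f^1=1$. Hence it coincides with $\gamma_\lambda|_{[t,0]}$. For small $\Omega$ and $a$ this process has corank 1, so it determines the ray of $\lambda$. This proves (iii). □

The next lemma holds near any Legendre point, ample or not.

**Lemma 3.2** *Suppose $e$ is injective on an open set $N\subset P\times\mathbb R$, and fix $q$. Then $e$ is an immersion at the points of an open dense subset of $N\cap(P_q\times\mathbb R)$. Near such a point $(\lambda,t)$ its image is a hypersurface in $M\times M$ with conormal $(-\lambda(t),\lambda)$. The front of $q$, formed by the points $q_{\lambda'}(t')$ with $(\lambda',t')\in P_q\times\mathbb R$ near $(\lambda,t)$, is a hypersurface in $M$ with conormal $\lambda(t)$.* □

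**Proof:** By the rank theorem, an injective smooth map is an immersion on an open dense set. Apply this to the restriction of $e$ to $P_q\times\mathbb R$, and note that $\ker de$ is tangent to $P_q\times\mathbb R$. The two images have dimensions $2n-1$ and $n-1$.

Since $h$ is homogeneous, its flow preserves the form $\psi\,dq$. This form vanishes on $\vec h$ along $\Sigma$. Thus every tangent vector $(\delta p,\delta q)$ to the image of $e$ satisfies $\langle\lambda(t),\delta p\rangle=\langle\lambda,\delta q\rangle$. □

**Theorem 3.3 (Criterion of Smoothness)** *Let $(\hat\lambda,\hat u)$ be ample. Suppose that for some $a>0$ and all $\lambda\in\Sigma$ near $\hat\lambda$ the process $\Phi(\gamma_\lambda|_{[-a,0]})$ has a multiplier $L\lambda$ depending continuously on $\lambda$. Suppose also that $(L\hat\lambda,\chi(\hat q,\hat u))$ is a Legendre point of the second system. Then $\phi$ is a diffeomorphism near $\hat q$, analytic if both systems are analytic.* □

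**Proof:** We first show that $\phi$ matches the fronts. Let $\tilde h,\tilde P,\tilde e$ be constructed at the given Legendre point of the second system. Shrink $\Omega$ and $a$, and represent the rays of $P$ by a section through $\hat\lambda$.

The image processes, with the solutions of (2.2) ending at $L\lambda$, stay near this Legendre point and satisfy $\tilde H_w=0$. They are therefore trajectories of the Hamiltonian field of $\tilde h$:

$$\Phi(\gamma_\lambda(t))=\tilde\gamma_{L\lambda}(\tau(\lambda,t)),\qquad \tau(\lambda,t)=\phi^1(q_\lambda(t))-\phi^1(\pi\lambda),\quad -a\le t\le0. \tag{3.1}$$

Regard $L$ as a map $P\to\tilde P$. If $L\lambda=L\lambda'$, then $\gamma_\lambda$ and $\gamma_{\lambda'}$ have a common final arc. This arc has corank 1, so $\lambda=\lambda'$.

By invariance of domain, both $L$ and $K(\lambda,t)=(L\lambda,\tau(\lambda,t))$ are homeomorphisms onto open sets. They cover $\phi$, and

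$$\tilde e\circ K=(\phi\times\phi)\circ e. \tag{3.2}$$

In particular $\tilde e$ is injective on the image of $K$, so Lemma 3.2 applies to both systems.

Next we claim that for a dense set of $\lambda\in P_{\hat q}$ there are smooth functions $R,\tilde R$ near $\hat q,\phi(\hat q)$, vanishing at these points and with differentials there in the rays $\lambda,L\lambda$, such that

$$\tilde R\circ\phi=\theta\circ R \tag{3.3}$$

for a continuous strictly increasing function $\theta$.

By Lemma 3.2, for a dense set of $\lambda$ we can choose $t<0$ such that $\lambda(t)\in\Omega$, $e$ is an immersion at $(\lambda,t)$, and $\tilde e$ is an immersion at $K(\lambda,t)$. By (3.2), the map $\phi\times\phi$ takes the resulting hypersurface $W\subset M\times M$ onto the hypersurface $\tilde W\subset\tilde M\times\tilde M$.

Put $p=q_\lambda(t)$. Using Lemma 2.1, choose $\lambda'\in\Sigma_p$ close to $\lambda(t)$ with $u_*(\lambda')\ne u_*(\lambda(t))$. Let $\beta(s)=q_{\lambda'}(s)$. Applying (3.1) to $\lambda'(\epsilon)$ for a small $\epsilon>0$, we see that near $s=0$

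$$\phi(\beta(s))=\tilde\beta(\theta(s)).$$

Here $\tilde\beta$ is a smooth trajectory of the second system, and $\theta$ is continuous and strictly increasing with $\theta(0)=0$.

Inequality (2.4) gives $\langle\lambda(t),\dot\beta(0)\rangle>0$. The corresponding inequality holds for the second system, because $\chi(p,\cdot)$ is continuous and injective. The implicit function theorem now defines smooth functions $R,\tilde R$ by

$$(\beta(R(q)),q)\in W,\qquad(\tilde\beta(\tilde R(z)),z)\in\tilde W.$$

They satisfy (3.3), and Lemma 3.2 gives their differentials. This proves the claim.

Apply Lemma 2.1 to both systems. It lets us choose successively $\lambda_0,\dots,\lambda_n$ in the dense set so that any $n$ of them are independent, and any $n$ of the $L\lambda_i$ are independent. Take $s_i=R_i$ and $\tilde s_i=\tilde R_i$, $1\le i\le n$, as coordinates. Then

$$\phi(s)=(\theta_1(s_1),\dots,\theta_n(s_n)).$$

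Write $R_0=g(s)$ and $\tilde R_0=\tilde g(\tilde s)$. All first partial derivatives $g_i,\tilde g_i$ are nonzero near the origin, and on a small cube

$$\tilde g(\theta_1(s_1),\dots,\theta_n(s_n))=\theta_0(g(s)). \tag{3.4}$$

Fix $i\ge1$ and a value of $s_i$. As another variable $s_j$ varies, $g(s)$ covers an interval. By Lebesgue's theorem we can therefore choose $s$ so that the monotone function $\theta_0$ is differentiable at $g(s)$. Solving (3.4) for $\theta_i$ shows that $\theta_i$ is differentiable at $s_i$. Thus $\theta_1,\dots,\theta_n$ are differentiable everywhere, and by (3.4) so is $\theta_0$.

Differentiating (3.4) and eliminating $\theta_0'$, we find

$$\theta_i'(s_i)=\theta_j'(s_j)\,\frac{g_i(s)\,\tilde g_j(\phi(s))}{g_j(s)\,\tilde g_i(\phi(s))}.$$

With all variables except $s_i$ frozen, this is an ordinary differential equation for $\theta_i$ with a smooth right-hand side. Hence $\theta_i$ is smooth. The constant $\theta_j'(s_j)$ is nonzero since $\theta_i$ is not constant, so $\theta_i'$ never vanishes. For analytic systems the functions $R_i,\tilde R_i$, and hence the differential equation, are analytic. □

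## 4 Velocity Cones and Multipliers under Topological Equivalence

To apply Theorem 3.3 we must transfer the Strong Legendre Condition, which involves second derivatives, by a homeomorphism. This is possible because the velocity cones of equivalent systems are linearly related on an open dense set. The systems are again normalized.

**Proposition 4.1** *Every point of an open dense subset of $\mathcal O$ has a neighborhood $O\times V$ with the following property. Over $\phi(O)$ there exist a smooth subbundle $\tilde D\subset T\tilde M$, a continuous field of injective linear maps $A(z):\tilde D_z\to\mathbb R^n$ and a nonnegative Radon measure $\mu$ such that:*

*(i) for $(q,u)\in O\times V$ the vector $\tilde f(\Phi(q,u))$ lies in $\tilde D$, and $A$ takes it to a positive multiple of $f(q,u)$;*

*(ii) $Z\eta=(AZ)\,\mu$ for every smooth section $Z$ of $\tilde D$.* □

**Proof:** Call a point of $\mathcal O$ *regular* if it has a neighborhood $O\times V_1$ and a smooth subbundle $D$ over $O$ such that $f(q,V')$ spans $D_q$ for every $q\in O$ and every nonempty open $V'\subset V_1$.

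Regular points form an open set, and this set is dense. Indeed, put $D^k=\operatorname{span}\{\partial_u^\alpha f:|\alpha|\le k\}$. In a given open set choose a point and $k$ maximizing $\dim D^k$. Nearby, $D^k=D^{k+1}$ has constant rank, so it does not depend on $u$. It is the required subbundle.

Take a regular point whose image is regular for the second system. Let $O\times V_1$, $D$ and $\phi(O)\times\tilde V_1$, $\tilde D$ be the corresponding data. After shrinking $O$, we have a connected neighborhood $V\subset V_1$ of the control with $\chi(O\times V)\subset\tilde V_1$. We also have a frame $X_{w_1},\dots,X_{w_d}$ of $\tilde D$ with $w_i\in\tilde V_1$.

The difference quotients of $\eta^1$ along $X_w$ are positive and converge as generalized functions. Hence they are locally bounded in $L_1$ and converge weakly to a measure $\mu_w\ge0$. This measure has full support, since $\eta^1$ strictly increases along $X_w$. Formula (2.5) gives

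$$X_w\eta=f(\Phi^{-1}(\cdot,w))\,\mu_w. \tag{4.1}$$

Put $\nu=\sum_i\mu_{w_i}$ and define a measurable field of linear maps on $\tilde D$ by

$$A_1X_{w_i}=\frac{d\mu_{w_i}}{d\nu}\,f(\Phi^{-1}(\cdot,w_i)).$$

It is locally bounded and nonzero $\nu$-almost everywhere. By linearity, $Z\eta=(A_1Z)\nu$ for every smooth section $Z$ of $\tilde D$.

Let $\mathcal A(z)$ be the set of linear maps $A:\tilde D_z\to\mathbb R^n$ of norm 1 such that

$$A\tilde f(z,w)\in[0,\infty)\,f(\Phi^{-1}(z,w))\quad\text{for all }w\in\tilde V_1.$$

Compare $X_w\eta=(A_1X_w)\nu$ with (4.1) for a countable dense set of $w$. The first components give $\mu_w=(A_1X_w)^1\nu$. The other components and continuity in $w$ then give $A_1/|A_1|\in\mathcal A(z)$ for $\nu$-almost every $z$.

Such $z$ are dense, and $\mathcal A$ has closed graph. By compactness of the unit sphere, $\mathcal A(z)$ is nonempty for every $z$. Interchanging the systems, and shrinking $O$ if necessary, we obtain nonempty sets $\mathcal B(q)$ of maps defined on $D_q$.

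Let $A\in\mathcal A(\phi(q))$ and $B\in\mathcal B(q)$. For $u\in V$ write

$$A\tilde f(\Phi(q,u))=\alpha(u)f(q,u),\qquad Bf(q,u)=\beta(u)\tilde f(\Phi(q,u)).$$

By regularity, $A$ maps into $D_q$ and $B$ maps into $\tilde D_{\phi(q)}$. Also, neither of the continuous functions $\alpha,\beta\ge0$ vanishes on an open set.

The product $\alpha(u)\beta(u)$ is an eigenvalue of $AB$. Since $V$ is connected, it is a positive constant $\kappa$. Thus $AB=\kappa I$ and $BA=\kappa I$. Keeping $B$ fixed, we conclude that $\mathcal A(z)$ consists of a single map $A(z)$, which is injective and satisfies (i). It depends continuously on $z$ because the graph is closed. Statement (ii) holds with $\mu=|A_1|\nu$. □

**Lemma 4.2** *Let $f$ satisfy (2.3) at $(q,u_0)$. Put $(z,w_0)=\Phi(q,u_0)$ and write $\Phi^{-1}(z,w)=(q,u(w))$. Suppose that a linear map $A$, defined on a subspace $E\subset T_z\tilde M$, satisfies*

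$$A\tilde f(z,w)=c(w)f(q,u(w)),\qquad c(w)>0,$$

*for $w$ near $w_0$. Then near $w_0$ the following hold.*

*(i) The map $u(\cdot)$ is smooth, and $u'(w)$ is invertible for a dense set of $w$.*

*(ii) If $u'(w)$ is invertible, then $\tilde f$ satisfies (2.3) at $(z,w)$. The converse holds if $A$ is injective.*

*(iii) Suppose $u'(w)$ is invertible, $(\lambda,u(w))$ is a Legendre point over $q$, and $p\in T_z^*\tilde M$ restricts on $E$ to a positive multiple of $\lambda\circ A$. Then $(p,w)$ is a Legendre point.* □

**Proof:** The function $c=(A\tilde f)^1$ is smooth and $f(q,\cdot)$ is an immersion. Hence the continuous injective map $u(\cdot)$ is smooth, and (i) follows from the rank theorem.

The identity $A\tilde f_w=fc_w+cf_uu'$ shows that $(A\tilde f,A\tilde f_w)$ has rank $r+1$ exactly when $u'$ is invertible. This gives (ii).

Finally, $\tilde H(p,\cdot)$ is a positive multiple of $c(\cdot)H(\lambda,u(\cdot))$. It therefore has a nondegenerate minimum with value zero at $w$, which gives (iii). □

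Multipliers of the image processes come from functions touching a transported eikonal. We use the notation of Proposition 3.1.

**Lemma 4.3** *Let $S$ be an eikonal, $\lambda=dS(q)\in\Omega$ and $z=\phi(q)$. If $g$ is a $C^1$ function and $S\circ\eta-g$ has a local maximum at $z$, then $dg(z)$ is a multiplier of $\Phi(\gamma_\lambda|_{[-a,0]})$.* □

**Proof:** The function $S\circ\eta$ is constant along this process and nondecreasing along all processes in the open set $\Phi(O\times V)$. Keep the initial point, and slightly vary the final time and the continuous control. The new endpoint $z'$ satisfies $S(\eta(z'))\ge S(\eta(z))$, and hence $g(z')\ge g(z)$. Therefore $dg(z)$ annihilates the first variation. □

## 5 Smoothness Theorem for Topological Equivalences

We can now prove the main result.

**Theorem 5.1 (Smoothness Theorem)** *Let $\Phi=(\phi,\chi)$ be a topological equivalence of smooth control systems, and put $G=M_a\cap\phi^{-1}(\tilde M_a)$. Then:*

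*(a) $\phi:G\to\phi(G)$ is a smooth diffeomorphism, analytic if both systems are analytic;*

*(b) $G$ is open and dense in $M_a$, and $\phi^{-1}$ is $C^1$ on all of $\phi(M_a)$;*

*(c) if $\Phi$ is a conjugacy, then $G=M_a$ and $\phi(M_a)=\tilde M_a$.* □

**Proof:** *Step 1. The points of $G$ near which $\phi$ is a diffeomorphism are dense in $M_a$.*

Take an ample point and normalize the systems near it. By Lemma 2.1, the map $\lambda\mapsto(\pi\lambda,u_*(\lambda))$ is open. After an arbitrarily small displacement of the ample point, Proposition 4.1 therefore applies. After another one, Lemma 4.2 shows that $\tilde f$ satisfies (2.3) at the image. Restrict $\Phi$ to a neighborhood on which these properties hold throughout, and apply Proposition 3.1 inside it.

For $\lambda\in\Omega$ let $\Lambda(\lambda)$ be the space of multipliers of $\Phi(\gamma_\lambda|_{[-a,0]})$. It is the kernel of the matrix

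$$\tilde f\tilde f^{\,T}+\int Y_\tau Y_\tau^T\,d\tau.$$

Here $\tilde f$ is evaluated at the final point, and $Y_\tau$ is $\tilde f_w$ transported to that point by the linearized flow. The image process is parametrized by its first coordinate, so its time interval and its control depend continuously on $\lambda$. Hence so does the matrix. On a nonempty open set $\Omega'\subset\Omega$ its rank is constant, and there $\Lambda$ is a continuous vector bundle.

Choose $\lambda_1\in\Omega'$ and an eikonal $S$ with $dS(q_1)=\lambda_1$. Put $\sigma=S\circ\eta$. Take $w=\chi(q_1,u)$, where $u\in V$ and $u\ne u_*(\lambda_1)$. By Proposition 3.1(ii), $\sigma$ strictly increases along $X_w$ near $\phi(q_1)$.

Introduce coordinates $(s,y)$ centered at $\phi(q_1)$ in which $X_w=\partial/\partial s$. Take a box $|s|,|y|\le\delta$ so small that $dS\circ\eta$ maps it into $\Omega'$. Put

$$\epsilon=\tfrac13\big(\sigma(0,0)-\sigma(-\delta,0)\big)>0.$$

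Choose a smooth function $\vartheta$ with $\vartheta'>0$, $\vartheta(-\delta)=-\epsilon$, $\vartheta(0)=0$, and $\vartheta(\delta)$ larger than the oscillation of $\sigma$ on the box. Let $g=\vartheta(s)+C|y|^2$.

For large $C$, all boundary values of $\sigma-g$ are smaller than its value at the origin. It therefore attains its maximum at an interior point $z_2$. Put $p=dg(z_2)$ and $\lambda_2=dS(\eta(z_2))$. Then $\langle p,X_w\rangle>0$, and $p\in\Lambda(\lambda_2)$ by Lemma 4.3.

The linear form $\ell=\lambda_2\circ A(z_2)$ on $\tilde D_{z_2}$ is nonzero by (2.4). Let $Z$ be a smooth section of $\tilde D$ with $\ell(Z(z_2))>0$. Proposition 4.1(ii) and the continuity of $A$ show that

$$Z\sigma=\langle dS\circ\eta,AZ\rangle\,\mu\ge0$$

near $z_2$. So $\sigma$ is nondecreasing along $Z$. Since $g$ touches $\sigma$ from above up to a constant, $\langle p,Z(z_2)\rangle\ge0$.

It follows that the restriction of $p$ to $\tilde D_{z_2}$ is a nonnegative multiple of $\ell$. The multiple is positive because $\langle p,X_w\rangle>0$. By Lemma 4.2(ii) and (iii), $p$ and the final control of the image process form a Legendre point.

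Extend $p$ to a continuous local section $L$ of $\Lambda$. By Theorem 3.3, $\phi$ is a diffeomorphism near $\pi\lambda_2$. By Lemma 2.3 the image of $\pi\lambda_2$ lies in $\tilde M_a$. All the neighborhoods were arbitrarily small, so Step 1 is complete.

*Step 2. The map $\eta$ is $C^1$ on $\phi(M_a)$.*

Let $G_1$ be the open set of points $q$ such that $\eta$ is $C^1$ near $\phi(q)$. Fix any ample point $(\hat\lambda,\hat u)$, normalize, and apply Proposition 3.1. We claim that

$$\lambda\in\Omega,\quad -a<t<0,\quad q_\lambda(t)\in G_1\quad\Longrightarrow\quad\pi\lambda\in G_1. \tag{5.1}$$

Let $S$ be an eikonal with $dS(\pi\lambda)=\lambda$. Put $\sigma=S\circ\eta$, $z_0=\phi(\pi\lambda)$ and $x_0=\phi^1(q_\lambda(t))$. For $z$ near $z_0$ let $w_z$ be the control of $\Phi(\gamma_{dS(\eta(z))})$, regarded as a function of the first coordinate. It is defined on a fixed interval from $x_0$ to a value slightly larger than $z_0^1$. It depends continuously on $z$ in the uniform norm.

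For $z'$ near $z_0$, follow the second system backward from $z'$ with control $w_z$ until the first coordinate equals $x_0$. Let $g_z(z')$ be the value of $\sigma$ at the point reached. This point is close to $\phi(q_\lambda(t))$, where $\sigma$ is $C^1$. Hence $g_z$ is $C^1$, and $dg_z(z')$ is jointly continuous in $(z,z')$.

Proposition 3.1(ii) gives $g_z(z')\le\sigma(z')$, with equality for $z'=z$. Therefore

$$g_z(z')-g_z(z)\le\sigma(z')-\sigma(z)\le g_{z'}(z')-g_{z'}(z).$$

Thus $\sigma$ is $C^1$ near $z_0$, with $d\sigma(z)=dg_z(z)$.

The hypothesis of (5.1) also holds for all nearby covectors in $\Sigma_{\pi\lambda}$. By Lemma 2.1 we can choose $n$ independent ones. Their eikonals are coordinates near $\pi\lambda$, so $\eta$ is $C^1$ near $z_0$. This proves (5.1).

Suppose now that $\hat q\notin G_1$. By (5.1) and Lemma 3.2, the front of $\hat q$ contains a smooth hypersurface $N$ disjoint from $G_1$. We may take $N$ through a point $p=q_\lambda(t)$ with $\lambda(t)\in\Omega$.

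Choose a smooth local section $q\mapsto\lambda_q$ of $\Omega$ with $u_*(\lambda_p)\ne u_*(\lambda(t))$. By (2.4), the extremals ending at $\lambda_q$, $q\in N$, are transversal to $N$ near $p$. Their backward arcs fill an open subset of $M_a$, and this subset misses $G_1$ by (5.1). This contradicts Step 1, and (b) is proved.

*Step 3. Proof of (a) and (c).*

Keep the notation of Step 2 and put $(\hat z,\hat w)=\Phi(\hat q,\hat u)$. Suppose that

$$\eta'(\hat z)\tilde f(\hat z,\hat w)\ne0. \tag{5.2}$$

By (2.6), Lemma 4.2 applies with $A=\eta'(\hat z)$. Using Lemma 2.1, move $\hat\lambda$ within $\Sigma_{\hat q}$ so that $u'(\hat w)$ is invertible.

Put $L\lambda=\lambda\circ\eta'(\phi(\pi\lambda))$. This covector depends continuously on $\lambda$. It is a multiplier of the image process by Lemma 4.3, applied with $g=S\circ\eta$. By Lemma 4.2(iii), $(L\hat\lambda,\hat w)$ is a Legendre point. Theorem 3.3 shows that $\phi$ is a diffeomorphism near $\hat q$, analytic in the analytic case. Lemma 2.3 gives $\hat z\in\tilde M_a$.

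It remains to verify (5.2). If $\hat q\in G$, then Step 2 applied to $\Phi^{-1}$ shows that $\phi$ is also $C^1$ near $\hat q$. So $\eta'(\hat z)$ is invertible, and (a) follows.

If $\Phi$ is a conjugacy, then $\eta'\tilde f=f\circ\Phi^{-1}$ before normalization. Hence (5.2) holds at every ample point, and $\phi(M_a)\subset\tilde M_a$. The reverse inclusion follows by symmetry. □

**Corollary 5.2** *Suppose each of two systems satisfies (2.3) everywhere and has an ample point over every state. Then every topological equivalence between them is a smooth equivalence. The hypothesis holds for:*

*(i) systems with $n=r+2$ which satisfy (2.3) everywhere and have a Legendre point over every state;*

*(ii) the systems*

$$\dot x=1,\quad\dot y_1=y_2,\ \dots,\ \dot y_k=u,\quad\dot z=\mathcal F(x,y,z,u),\qquad y_i,u\in\mathbb R^r,$$

*with $\mathcal F_{uu}$ positive definite.* □

**Proof:** The first statement follows from Theorem 5.1(a) and Lemma 2.3. In case (i), condition (2.3) bounds the corank by 1.

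In case (ii), condition (2.3) is clear. A Legendre point is obtained by taking $\psi_z=1$ and $\psi_{y_k}=-\mathcal F_u$, and choosing $\psi_x$ so that $H=0$. A multiplier with $\psi_z=0$ has $\psi_z\equiv0$. Then successively $\psi_{y_k}\equiv\dots\equiv\psi_{y_1}\equiv0$, and finally $\psi_x=0$. So the corank is at most 1. □

For conjugacies the condition $H=0$ can be dropped. In analogy with the reduced second variation of [3], define the *reduced corank* of a process as the dimension of the space of solutions of (2.2) with $H_u\equiv0$.

**Corollary 5.3 (Smoothness of Conjugacies)** *Let $H_u=0$, $H_{uu}>0$ and $\operatorname{rank}f_u=r$ at $(\lambda,u)$. Suppose that all solutions of (2.1)–(2.2) with $H_u\equiv0$ near this point have reduced corank 1, which is automatic if $n=r+1$. Then for every conjugacy with a smooth system, $\phi$ is a diffeomorphism near $\pi\lambda$.* □

**Proof:** Add the equation $\dot x=1$ to both systems. Then $\mathrm{id}\times\Phi$ is a conjugacy. The covector $(-H,\psi)$ gives an ample point of the first extended system, and Theorem 5.1 applies. □

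An affine system $\dot q=f_0+uf_1$ has no Legendre points. The theorem applies to it after the usual reduction along $f_1$. Recall that its *singular extremals* are the solutions of (2.1)–(2.2) with $\psi\ne0$ and $\langle\psi,f_1\rangle\equiv0$.

**Corollary 5.4 (Affine Systems)** *Suppose that $f_1$ and $[f_1,f_0]$ are independent at $q$, and that a covector $\psi$ annihilates both and satisfies $\langle\psi,[f_1,[f_1,f_0]]\rangle>0$. Suppose the singular extremals near $(q,\psi)$ have reduced corank 1, which is automatic if $n=3$. Then every conjugacy, defined near some $(q,u)$, with a smooth system $\dot z=\tilde f_0+w\tilde f_1$, $\tilde f_1\ne0$, is a smooth equivalence near $(q,u)$.*

*If $n\ge3$ and $f_1$ has no zeros, then for a residual set of drifts $f_0$ these hypotheses hold on an open dense subset of $M$.* □

**Proof:** Choose coordinates $q=(x,v)$ and $z=(\tilde x,\tilde v)$ with $f_1=\partial/\partial v$ and $\tilde f_1=\partial/\partial\tilde v$. Let $g,\tilde g$ consist of the first $m=n-1$ components of the drifts.

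For constant $u$ the weak derivative $(f_0+uf_1)\phi$ equals $\tilde f_0\circ\phi+\chi(\cdot,u)\,\tilde f_1\circ\phi$. It is affine in $u$. Hence $\chi=\alpha+\beta u$ with continuous $\alpha,\beta$, and

$$f_0\phi=\tilde f_0\circ\phi+\alpha\,\tilde f_1\circ\phi,\qquad f_1\phi=\beta\,\tilde f_1\circ\phi. \tag{5.3}$$

The second identity gives $\phi(x,v)=(\phi_0(x),\chi_0(x,v))$ with $\partial\chi_0/\partial v=\beta$. By the first, the derivative of $\phi_0$ along the field $(g,0)$ is $\tilde g\circ\phi$. Therefore

$$\phi_0(x(t))-\phi_0(x(0))=\int_0^t\tilde g(\phi(x(\tau),v(\tau)))\,d\tau$$

along solutions of $\dot x=g(x,v)$ with piecewise constant $v$. By uniform approximation this also holds for continuous $v$. The same reasoning applies to $\phi^{-1}$. Thus $\phi$ is locally a conjugacy of the reduced systems, whose controls are $v$ and $\tilde v$.

The hypotheses are those of Corollary 5.3 for $g$, so $\phi_0$ is a diffeomorphism. Differentiating $\phi_0'g=\tilde g\circ\phi$ in $v$ shows that $\tilde g_{\tilde v}\ne0$ and $\beta\neq0$. Lemma 2.3, applied after adding a clock to both reduced systems, shows that $\phi$ is a diffeomorphism. Then $\alpha$ and $\beta$ are smooth by (5.3).

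For the last statement, consider pairs consisting of a jet of $g$ of sufficiently high order and a covector $\psi\ne0$ with $\langle\psi,g_v\rangle=0$. They form a connected analytic manifold, since $m\ge2$. The vectors $\xi_0,\dots,\xi_{m-2}$ of the reduced system are rational functions on it, with powers of $\langle\psi,g_{vv}\rangle$ as denominators. They are independent for the system

$$\dot y_1=y_2,\ \dots,\ \dot y_{m-1}=v,\quad\dot z=v^2.$$

Hence they are defined and independent on an open dense set of pairs. By the first argument of Lemma 2.2, such a pair satisfies the hypotheses, after changing the sign of $\psi$ if necessary.

The jets occurring in these pairs form a dense set. This set is open, because $g_v\ne0$ there and $\psi$ can be adjusted continuously. So for each ball of a countable base of $M$, the drifts having such a jet somewhere in the ball form an open dense set. The intersection of these sets is the required residual set. □

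We end with examples. The illustrative system of [3],

$$\dot x=1-z,\quad\dot y=u,\quad\dot z=u^2-y^2,$$

has $f,f_u,f_{uu}$ independent for $z\ne1$. By Corollary 5.2(i) and the analytic part of Theorem 5.1, every topological self-equivalence of its restriction to this region is analytic.

The set $G$ can be smaller than $M_a$, and $\phi$ can fail to be differentiable outside it. The systems

$$f=(1,u,u^2),\qquad\tilde f=(1,\tilde x^2w,\tilde x^2w^2)$$

on $\mathbb R^3$ are topologically equivalent through $\phi(x,y,z)=((3x)^{1/3},y,z)$ and $\chi=u$. Here $M_a=\mathbb R^3$ and $G=\{x\ne0\}$.

None of the three nondegeneracy requirements in Definition 2.2 can simply be omitted.

- For (1.1) all abnormal extremals have corank 1 and (2.3) holds, but $H_{uu}=0$.
- The system $\dot x=1$, $\dot y=u$, $\dot z=u^2$, $\dot v=0$ has Legendre points over every state, but its abnormal extremals have corank 2 near them. Every homeomorphism of the $v$-axis is a self-conjugacy.
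- For $\dot x=1$, $\dot z=u^2$ the extremals $u\equiv0$ have corank 1 and satisfy the Strong Legendre Condition, but (2.3) fails along them. The map $(x,z,u)\mapsto(x,b(z),u\sqrt{b'(z)})$ is a self-conjugacy for every increasing $C^1$ diffeomorphism $b$.

We do not know whether corank 1 can be replaced by a bracket generating assumption, or positive definiteness of $H_{uu}$ by nondegeneracy.

## References

[1] A.A. Agrachev. Any sub-Riemannian metric has points of smoothness, *Doklady Mathematics* **79** (2009), 45-47.

[2] A.A. Agrachev, D. Barilari and L. Rizzi. Curvature: a variational approach, *Memoirs Amer. Math. Soc.* **256** (2018), no. 1225.

[3] A.A. Agrachev and A.V. Sarychev. On abnormal extremals for Lagrange variational problems, *J. Math. Systems, Estimation, and Control* **5** (1995), 1-31.

[4] L. Baratchart and J.-B. Pomet. On local linearization of control systems, *J. Dynamical and Control Systems* **15** (2009), 471-536.

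[5] B. Bonnard. Feedback equivalence for nonlinear systems and the time optimal control problem, *SIAM J. Control Optim.* **29** (1991), 1300-1321.

[6] R.L. Bryant and L. Hsu. Rigidity of integral curves of rank 2 distributions, *Invent. Math.* **114** (1993), 435-461.

[7] L. Capogna and E. Le Donne. Smoothness of subRiemannian isometries, *Amer. J. Math.* **138** (2016), 1439-1454.

[8] B. Doubrov and I. Zelenko. Equivalence of variational problems of higher order, arXiv:1004.1730.

[9] S.W. Hawking, A.R. King and P.J. McCarthy. A new topology for curved space-time which incorporates the causal, differential, and conformal structures, *J. Math. Phys.* **17** (1976), 174-181.

[10] B. Jakubczyk. Critical Hamiltonians and feedback invariants, in (B. Jakubczyk and W. Respondek, eds.) *Geometry of Feedback and Optimal Control.* New York: Marcel Dekker, 1998, 219-256.

[11] D.B. Malament. The class of continuous timelike curves determines the topology of spacetime, *J. Math. Phys.* **18** (1977), 1399-1404.

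[12] L. Rifford and E. Trélat. Morse-Sard type results in sub-Riemannian geometry, *Math. Ann.* **332** (2005), 145-159.
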